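# Neural Network Computation: A Smooth Sigmoid Is Enough for Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent tanh network that simulates Turing machines in almost linear time is constructed. For any $\varepsilon\in(0,1]$, one first-order network with $\mathcal O(1/\varepsilon)$ neurons reproduces $T$ steps of any multitape Turing machine in $\mathcal O(T^{1+\varepsilon})$ steps when input letters are supplied on request. If the $n$ letters instead arrive one per step, the time is $\mathcal O((n^2+T)^{1+\varepsilon})$. The weights and the initial state are polynomial-time computable real numbers independent of the input. Linear time has been known since the 1990s for piecewise linear activations, whereas the simulation of Kilian and Siegelmann for the standard sigmoid is exponentially slow. Our main tool is the exponential-periodic bit extraction of Shen, Yang, and Zhang. We show that the orbits of a small tanh network obey an exact, deformed law of periodicity, which allows a stored word to be cut at any position without reading the preceding letters.

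## 1. Introduction

This paper concerns the speed at which a recurrent neural network of fixed size can compute. We show that the standard smooth sigmoid is almost as efficient as a piecewise linear activation function. The network is assembled from copies of one explicit three-neuron unit, and it has no external memory.

Siegelmann and Sontag (1995) proved that a finite network with the saturated linear activation simulates any Turing machine in linear time. They store a stack in the digits of one neuron, and their proof needs the activation to be exactly linear on one interval and exactly constant on others. The standard sigmoid has neither property. Kilian and Siegelmann (1996) showed that it is still Turing universal, but their simulation passes through counter machines. The resulting exponential overhead is recorded in the survey of Šíma and Orponen (2003), and we know of no better published bound. This leaves the question of whether the *efficiency* of the Siegelmann–Sontag theorem survives a smooth sigmoid.

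Our answer starts from approximation theory. Shen, Yang, and Zhang (2021) store a table in the digits of a number $a$ and recover entry $k$ by applying a periodic function to $2^ka$. The exponential moves the desired digit into view, and periodicity discards all earlier digits at once. We reproduce this mechanism in the dynamics of a tanh network.

A *network* is a recursion
$$
h_{t+1}=\tanh(Wh_t+W'u_t+b),\qquad h_t\in(-1,1)^H,\quad u_t\in\{0,1\}^2, \tag{1.1}
$$
together with two affine functions of $h_t$: an output $o_t$ and a request signal $r_t$. A word $w=w_1\cdots w_n\in\{0,1\}^n$ is presented as the list of symbols
$$(1,w_1),\dots,(1,w_n),(0,0),(0,0),\dots$$
in one of two ways.

- *On request:* $u_{t+1}$ is the next unused symbol if $r_t\ge 3/4$. All other inputs are $(0,0)$.
- *Streamed:* $u_0,u_1,\dots$ is the list itself.

The network *answers* at the first time $t$ with $|o_t|>1/3$. It accepts if $o_t>0$ and rejects otherwise.

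**Theorem 1.1.** *For any $\varepsilon\in(0,1]$, there is a network with $\mathcal O(1/\varepsilon)$ neurons with the following property. For every deterministic multitape Turing machine $M$, there are an initial state $h_0$ and a constant $C_M$ such that, for every word $w$ supplied on request:*

1. *if $M$ halts on $w$ after $T$ steps, the network gives the same answer by time $C_M(T+1)^{1+\varepsilon}$;*
2. *if $M$ does not halt on $w$, the network never answers;*
3. *every $o_t$ is within $1/3$ of $\{-1,0,1\}$, and no $r_t$ lies in $(1/2,3/4)$.*

*The weights and the entries of $h_0$ are polynomial-time computable real numbers.*

The same holds for the logistic sigmoid, which differs from tanh by affine changes of variables. The initial state can also be fixed once and for all.

**Corollary 1.2.** *For any $\varepsilon\in(0,1]$, there are one network with $\mathcal O(1/\varepsilon)$ neurons and one initial state, all polynomial-time computable, with the following property. Given on request a description of $M$ followed by a word of length $n$ on which $M$ halts after $T$ steps, the network gives the answer of $M$ by time $C_M(n+T+2)^{1+\varepsilon}$.*

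Section 2 explains the scope of these results and their relation to earlier work. Section 3 contains the proofs. Section 4 treats streamed input, which is the protocol of Siegelmann and Sontag, and Section 5 concludes.

## 2. Discussion

### 2.1. Scope of the results

We work in exact arithmetic, as the classical results do. Some such assumption is necessary, because under general models of analog noise a bounded network recognizes only regular languages (Maass and Orponen, 1998). We make no claim about training.

Our parameters are computable reals, and we do not prove the theorem with rational parameters. The initial state contains only a timetable of instructions, derived from the transition table of $M$ and from head movements that do not depend on the input. Corollary 1.2 shows that a single timetable suffices.

### 2.2. Connection between bit extraction and memory access

The following remarks motivate the construction and are not used in the proofs.

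A smooth sigmoid is nearly linear only on small signals. To keep $s$ digits intact, one therefore stores them at amplitude $2^{-\Omega(s)}$. Magnifying such a signal enough to make one decision takes $\Omega(s)$ steps. A stack handled one digit at a time thus leads to about $T^2$ steps.

A cache would help, since most operations could then use short words. But filling the cache requires cutting a block of $s$ digits from a long number without making $s$ separate decisions. A periodic function of $2^sa$ performs exactly this cut.

We have no fast and exact periodic function at our disposal. Instead, we use a function $Q$ for which $t\mapsto Q(4^ta)$ is an orbit of a small tanh network, and which satisfies
$$
Q\big(4^t(1+\psi(x))\big)=Q(4^tx),\qquad t=1,2,\dots,
$$
for small $x$. If $\psi$ were the identity, this would be the property of periodic functions used by Shen, Yang, and Zhang. We build $\psi$ into the positional number system, so that the cut is again exact. The identity is used twice: to cut and join stored words, and to read the timetable from the initial state.

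### 2.3. Related work

*Recurrent networks.* Efficient simulations with piecewise linear activations include Siegelmann and Sontag (1995), Chung and Siegelmann (2021), and Merrill et al. (2026). Storing an infinite sequence in a real parameter goes back to Siegelmann and Sontag (1994). Bournez (2026) characterizes the primitive recursive functions by bounded iteration of recurrent networks. Input on request is used, for example, by Šíma (2020). The closest work is Kilian and Siegelmann (1996), which already exploits the near linearity of the sigmoid close to a fixed point.

*Smooth dynamics.* Koiran and Moore (1999) simulate Turing machines by elementary analytic maps on unbounded domains. Cotler and Rezchikov (2024) give a real-time simulation by a specially designed $C^\infty$ diffeomorphism of the disk. Neither construction has the form (1.1).

*Tools.* Bit extraction in neural networks is due to Bartlett, Maiorov, and Meir (1998), and Piantadosi (2018) implements it with the logistic map. The fixed point used below is a snap-back repeller in the sense of Marotto (1978). Buffers of geometrically increasing size are classical (Hennie and Stearns, 1966; Pippenger and Fischer, 1979). The new ingredient is the deformed code, together with a way to split and join its words in almost linear time.

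## 3. Theoretical Analysis

Section 3.1 fixes notation. Section 3.2 derives the main results from two auxiliary theorems, which are proved in Sections 3.3 and 3.4.

### 3.1. Notations

- The length of a word $w$ is $|w|$, the empty word is $\emptyset$, and $f^t$ is the $t$-th iterate of $f$.
- A real number is polynomial-time computable if it can be approximated within $2^{-t}$ in time polynomial in $t$.
- The basic unit is
$$
K(x,y)=\frac{\tanh(x+y-1)-\tanh(x-1)-\tanh(y-1)-\tanh 1}{\tanh^2 1}.
$$
Put $\chi(y)=K(1,y)$, $f=4\chi$, and $\kappa=\partial_1\partial_2K(0,0)>0$. All derivatives of $K$ are bounded, and direct differentiation gives
$$
\begin{gathered}
K(0,y)=K(x,0)=0,\qquad |\partial_1K|,|\partial_2K|\le2,\qquad |K(x,y)|\le2|xy|,\\
\chi(y)=y+\mathcal O(y^2),\qquad \partial_2K(x,0)=\kappa x+\mathcal O(x^2),\\
K(x,y)=y\,\partial_2K(x,0)+\mathcal O(|x|y^2).
\end{gathered}\tag{3.1}
$$
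In particular, $f$ is $8$-Lipschitz.
- Let $Q$ be the function of Proposition 3.3 below, and put $q=Q'(0)$. Define
$$S(y)=\frac{\partial_2K(Q(y),0)}{\kappa q}.$$
Then $S$ is bounded and analytic, $S(0)=0$, $S'(0)=1$, and $S'(y)=\mathcal O(1+|y|)$.

A *schedule* is a list of instructions on finitely many real variables. The list is fixed in advance and has no branches. Each instruction has a *size* $m\in\mathbb N^+$, which its result inherits. The instructions are as follows.

- **Arithmetic:** $x\leftarrow1$, $x\leftarrow y\pm y'$, $x\leftarrow S(y)$, or $x\leftarrow4^jyy'$ with $j\in\mathbb Z$ and $|j|\le m$. The operands have size $m$.
- **Resize:** $x\leftarrow y$, where $y$ has any size $m'$.
- **Read:** $x\leftarrow v+d/16$, where $(v,d)$ is the next input symbol.
- **Output** an operand of size $m$.

For a resize, put $\underline m=\min\{m,m'\}$ and $\overline m=\max\{m,m'\}$. Otherwise put $\underline m=\overline m=m$. The *cost* of an instruction is $\overline m$. A *run* is an evaluation in which each result is perturbed arbitrarily by at most $4^{-\underline m}$.

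A schedule is *admissible* if the following hold in every run on every input.

- **(A1)** The operands and the exact result of each instruction have absolute value at most $4^{\underline m}$.
- **(A2)** The instructions from the one that writes a value of size $m$ through the last one that reads it, if any, have total cost at most $2^m$.
- **(A3)** Every output operand is within $1/10$ of $\{-1,0,1\}$.

### 3.2. Proof of Theorem 1.1 and Corollary 1.2

The first auxiliary theorem says that long words can be split and joined with very few instructions.

**Theorem 3.1.** *Fix $k\in\mathbb N^+$. For every sufficiently large integer $R$, there are a number $\theta$ with $4^{-3R}\le|\theta|\le1$ and a code $c:\{0,1\}^*\to[-1,1]$ such that*
$$c(\emptyset)=0,\qquad c(0)=4^{-R},\qquad c(1)=4^{-R-1},$$
*and the following holds. Say that $x$ represents $w$ if $|x-c(w)|\le2^{-R}|\theta|^{|w|}$. Let $1\le\Lambda\le2R^{k+1}$ be an integer, let $|w|+|w'|\le\Lambda$, and consider two tasks.*

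- *Join: from representatives of $w$ and $w'$, compute $c(ww')$.*
- *Split: from a representative of $ww'$, compute $c(w)$ and $c(w')$.*

*Each task is performed by $\mathcal O(\log^2R)$ instructions of size $R^2\Lambda$ on an absolute number of variables. The instructions depend only on $R,\Lambda,|w|,|w'|$ and can be listed in time polynomial in $R$. In every run, (A1) holds and the results have error at most $4^{-4R\Lambda}$.*

The second says that a tanh network executes schedules at a constant factor of their cost.

**Theorem 3.2.** *For every $\rho\in\mathbb N^+$, there are constants $m_0,C$ and a network with $\mathcal O(\rho)$ neurons and polynomial-time computable weights with the following property. Consider an admissible schedule on $\rho$ variables whose sizes are all at least $m_0$. From a suitable initial state, independent of the input, the network waits at most $C$ steps and then carries out a run, spending at most $C\overline m$ steps on each instruction. Moreover:*

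- *$r_t\ge3/4$ once during each read, and $r_t\le1/2$ at all other times;*
- *once during each output instruction, $o_t$ is within $1/3$ of the integer nearest to the operand, and $|o_t|\le1/3$ at all other times.*

*If the first $t$ instructions can be listed in time polynomial in $t$, the initial state is polynomial-time computable.*

**Proof of Theorem 1.1.** We build a schedule in four steps.

**Step 1: Set up.**

Let $k$ be the smallest even integer with $k\ge4/\varepsilon$. The schedule has phases $R=R_0,2R_0,4R_0,\dots$, where $R_0$ is sufficiently large in terms of $M$ and $k$. Put $N=R^k$.

Let $M'$ take the first $N$ input symbols and simulate $N-1$ steps of $M$. It returns $1$ if $M$ has accepted, $-1$ if $M$ has rejected, and $0$ otherwise. It runs in time $\mathcal O(N)$.

We use the oblivious simulation theorem of Pippenger and Fischer (1979); see also Arora and Barak (2009, Chapter 1). It provides a machine with an absolute number of tapes that returns the same answer as $M'$ in $\mathcal O(N\log N)$ steps, and whose head positions depend only on $N$ and the time.

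Replace each tape by two binary stacks, filled beforehand with enough encoded blanks. Keep the control state on a scratch tape made of two more stacks, and evaluate the transition function there as a fixed NAND circuit. We obtain a fixed sequence of $\mathcal O(N\log N)$ pushes, pops, and Boolean operations. It uses an absolute number of stacks and Boolean variables, and it never pops an empty stack.

**Step 2: Implement Boolean variables.**

Let $P(x)=3x^2-2x^3$. If $b\in\{0,1\}$ and $|x-b|\le1/8$, then $|P(x)-b|\le4|x-b|^2$. Hence $\mathcal O(\log m)$ iterations of $P$ at a large size $m$ return $b+\mathcal O(4^{-m})$ in every run. We call this *rounding*.

Boolean variables have size $2R^3$. A NAND gate is $1-yy'$ followed by rounding. From the result $x$ of a read, we get $v$ by rounding $x$, and then $d$ by rounding $16(x-v)$.

A bit $b$ gives its code through $c(b)=4^{-R-1}(4-3b)$. Conversely, if $x$ represents the one-letter word $b$, rounding $\frac{21}{16}(1-4^Rx)$ returns $b$. Each operation in this step costs $\mathcal O(R^3\log R)$.

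**Step 3: Implement a stack.**

Write the stack, top first, as $W_1W_2\cdots W_{k+1}$. The word $W_j$ consists of at most $2R$ blocks of length $R^{j-1}$. It is represented by one variable of size $R^2\Lambda_j$, where $\Lambda_j=2R^j$. All these words are initially empty. Level $j$ offers two operations.

- *Push a block.* If $W_j$ has $2R$ blocks, split it into halves, push the second half to level $j+1$, and keep the first. Then join the new block to the front of $W_j$.
- *Pop a block.* If $W_j$ is empty, replace it by a block popped from level $j+1$. Then split off and return the first $R^{j-1}$ letters.

Blocks are resized when they change level. All lengths are known in advance, so these case distinctions are made when the schedule is written. A phase has $N'=\mathcal O(N\log N)\le R^{k+1}$ stack operations, so the last level never overflows. The number of variables is $\mathcal O(k)$.

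Every result of Theorem 3.1 at level $j$ has error at most $4^{-4R\Lambda_j}\le4^{-R}|\theta|^{\Lambda_j}$. A resize between levels $j$ and $j+1$ concerns a word of length $R^j$ and adds at most $4^{-R^2\Lambda_j}$. Thus every operand represents the intended word, and errors do not accumulate.

After an operation at level $j$ has called level $j+1$, the word $W_j$ has $R-1$ or $R+1$ blocks. Consecutive such calls are therefore at least $R$ operations apart, and the first occurs after at least $2R$ operations. So level $j$ is called at most $N'/R^{j-1}$ times. Charging each resize to the higher level, the cost of level $j$ is at most
$$
\frac{N'}{R^{j-1}}\cdot\mathcal O(R^{j+2}\log^2R)=\mathcal O(R^{k+3}\log^3R). \tag{3.2}
$$

**Step 4: Assemble the phases.**

Consecutive phases alternate between two sets of variables. Each phase leaves the input symbols read so far on an archive stack. Phase $R$ pops the previous archive, if there is one, using the previous value of $R$ and resizing and rounding the bits. It reads further symbols until it has $N$, and writes all of them to its own archive and to the simulated input tape. This takes $\mathcal O(N)$ operations, with one auxiliary stack to restore the order. It then runs the sequence of Step 1 and outputs the answer as a difference of two Boolean variables.

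By (3.2), the phase costs at most $R^{k+4}$ when $R_0$ is large. A value created in phase $R$ has size at least $R^3$ and lives for at most two phases, which gives (A2). Conditions (A1) and (A3) follow from Steps 2 and 3. A phase has at least $N$ instructions and can be listed in time polynomial in $R$. Hence Theorem 3.2 applies with $\rho=\mathcal O(k)$.

Every nonzero output is the answer of $M$. If $M$ halts after $T$ steps, the first phase with $R^k>T$ gives such an output. The costs form a geometric series, so this happens by time $\mathcal O((T+1)^{1+4/k})$. ∎

**Proof of Corollary 1.2.** There is a universal machine that simulates $M$ in $\mathcal O_M(T'\log T')$ steps, where $T'=n+T+2$ (Hennie and Stearns, 1966; Arora and Barak, 2009, Theorem 1.9). Apply Theorem 1.1 to it with $\varepsilon/2$. ∎

### 3.3. Proof of Theorem 3.1

We first establish the substitute for periodicity.

**Proposition 3.3.** *There is an analytic function $Q:\mathbb R\to\mathbb R$ with*
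$$Q(4y)=f(Q(y)),\qquad Q(0)=0,\qquad Q(1)=1,\qquad Q'(0)>0.$$
*It satisfies $\sup_{j\ge1}|Q(4^{-j})|<1/2$ and $Q'(y)=\mathcal O(1+|y|)$. Moreover, there are $\eta>0$ and a function $\psi$, analytic near $[-\eta,\eta]$, with $\psi(0)=0$ and $\psi'(0)\ne0$, such that*
$$
Q\big(4^t(1+\psi(x))\big)=Q(4^tx)\qquad\text{for all } |x|\le\eta,\ t\in\mathbb N^+. \tag{3.3}
$$

**Proof.** We have
$$f(y)=\frac{4\,(\tanh y+\tanh(1-y)-\tanh1)}{\tanh^21}.$$
This function is symmetric about $1/2$ and strictly concave on $[0,1]$. Also $f(0)=f(1)=0$, $f'(0)=4$, $f'(1)=-4$, and $f(1/2)=1.12\ldots>1$. So there is $z_1\in(0,1/2)$ with $f(z_1)=1$. On $[0,z_1]$ we have $f'>0$ and, by concavity, $f(y)\ge2y$. Put $z_0=1$, and define $z_{j+1}\in(0,z_1]$ by $f(z_{j+1})=z_j$. Then $z_j\to0$.

Koenigs' linearization theorem (Milnor, 2006, Theorem 8.2) gives a unique analytic $Q_0$ near $0$ with $Q_0(0)=0$, $Q_0'(0)=1$, and $Q_0(4y)=f(Q_0(y))$. It is real on the real axis by uniqueness. The formula $Q_0(y)=f^t(Q_0(4^{-t}y))$ extends it to $\mathbb R$.

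For a large $j$, write $z_j=Q_0(y_j)$ with $y_j>0$ small. Put $q=4^jy_j$ and $Q(y)=Q_0(qy)$. The functional equation and the injectivity of $f$ on $[0,z_1]$ give $Q(4^{-i})=z_i$ for all $i\ge0$.

Now differentiate $Q(y)=f^t(Q(4^{-t}y))$. For $|y|\le4^t$ this gives $Q'(y)=\mathcal O(8^t4^{-t})$, which proves the growth bound. At $y=1$, with $t$ large, it gives $Q'(1)\ne0$, because $f'(z_i)>0$ for $i\ge1$.

The function $\xi\mapsto Q(4(1+\xi))=f(Q(1+\xi))$ therefore vanishes at $0$ and has derivative $-4Q'(1)\ne0$ there. Let $\psi(x)$ be its local inverse evaluated at $Q(4x)$. This is (3.3) for $t=1$. Applying $f^{t-1}$ to both sides gives the general case. ∎

**Proof of Theorem 3.1.** The plan is to define a code adapted to (3.3), invert $S$ by Newton's method, and express both tasks through this inversion. Steps 1–3 use exact arithmetic.

**Step 1: Define the code.**

For $b\in\{0,1\}$ and $x\in[-1,1]$, put
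$$
A_b(x)=4^{-R-b}\big(1+\psi(4^{b-R}x)\big).
$$
These maps have values $\mathcal O(4^{-R})$, so they preserve $[-1,1]$. For $w=w_1\cdots w_\ell$, define
$$A_w=A_{w_1}\circ\cdots\circ A_{w_\ell},\qquad c(w)=A_w(0),$$
where $A_\emptyset$ is the identity. Then $c(ww')=A_w(c(w'))$.

By (3.3), $Q(4^{2R+t}A_b(x))=Q(4^tx)$ for all integers $t\ge0$. Induction on $\ell$ gives
$$
S\big(4^{2R\ell}A_w(x)\big)=S(x),\qquad x\in[-1,1]. \tag{3.4}
$$
Thus one evaluation of $S$ discards the whole prefix $w$.

Put $\theta=4^{-2R}\psi'(0)$. Then $A_b'=\theta(1+\mathcal O(4^{-R}))$ and $A_b''/A_b'=\mathcal O(4^{-R})$. By the chain rule, uniformly for $\ell\le2R^{k+1}$ as $R\to\infty$,
$$
A_w'=\theta^\ell(1+o(1)),\qquad A_w''/A_w'=o(1). \tag{3.5}
$$

**Step 2: Construct an inversion routine.**

Put $p=10R\Lambda$ and $\Delta=4^{-p}$. We prove the following claim.

> If $x$ represents $w$, where $|w|=\ell\le\Lambda$, and $|y|\le2^{-R}$, then $A_w(y)$ can be computed within $\Delta$ from $x$ and $S(y)$ by $\mathcal O(\log^2p)$ instructions that depend on $w$ only through $\ell$.

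Choose $\vartheta=\pm4^{-j}$, with an integer $j\ge0$, such that $\theta^\ell/\vartheta\in[1,5]$. Define
$$
B(y)=\frac{A_w(y)-c(w)}{\vartheta},\qquad G(\xi)=S\big(4^{2R\ell}(c(w)+\vartheta\xi)\big).
$$
By (3.4), $G=S\circ B^{-1}$. By (3.5), there is a fixed neighborhood of $0$ on which $G'\in[1/6,6/5]$ and $G''=\mathcal O(1)$. We seek the solution $\xi^*=B(y)$ of $G(\xi)=S(y)$. Both $\xi^*$ and the starting point $\xi=(x-c(w))/\vartheta$ are $\mathcal O(2^{-R})$.

One iteration computes
$$
D=\frac{G(\xi+\Delta)-G(\xi)}{\Delta},\qquad
E=\prod_{i=0}^{i_0-1}\big(1+(1-D)^{2^i}\big),
$$
and replaces $\xi$ by $\xi-E\,(G(\xi)-S(y))$. We have $DE=1-(1-D)^{2^{i_0}}$ and $|1-D|\le5/6$. So some $i_0=\mathcal O(\log p)$ ensures $|DE-1|\le\Delta$.

The iteration is carried out on $x=c(w)+\vartheta\xi$. It evaluates $S$ at $4^{2R\ell}x$ and $4^{2R\ell}(x+\vartheta\Delta)$, and it does not use the unknown number $c(w)$.

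Let $e=\xi-\xi^*$. The mean value theorem gives $G(\xi)-S(y)=G'(\xi')e$ and $D=G'(\xi'')$, with $|\xi'-\xi''|\le|e|+\Delta$. Hence the next error satisfies
$$|e^+|\le C_1|e|(|e|+\Delta)$$
for an absolute constant $C_1$. For large $R$, the errors decrease and the iterates stay in the neighborhood. As long as $|e|\ge\Delta$, we have $2C_1|e^+|\le(2C_1|e|)^2$. After $\mathcal O(\log p)$ iterations, $|e|\le\Delta$. Since $|\vartheta|\le1$, the claim follows.

Taking $y=0$ turns any representative of $w$ into $c(w)$ within $\Delta$. We call this *cleaning*.

**Step 3: Join and split.**

To join, clean the representative of $w'$ and call the result $y$. Apply the claim to the representative of $w$ and to $S(y)$. Since $|A_w'|\le1$, the result is within $2\Delta$ of $c(ww')$.

To split, clean the representative of $ww'$ and call the result $x$. By (3.5), $x=A_w(y)$ for some $y$ with
$$|y-c(w')|\le2\Delta|\theta|^{-\Lambda}\le2\cdot4^{-7R\Lambda}.$$
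In particular $y=\mathcal O(4^{-R})$, so $x$ also represents $w$. Cleaning it with $\ell=|w|$ gives $c(w)$ within $\Delta$. Next, (3.4) gives $S(y)=S(4^{2R|w|}x)$. The claim for the empty word, represented by $0$, recovers $y$ within $\Delta$. All errors in this step are at most $3\cdot4^{-7R\Lambda}$.

**Step 4: Allow perturbations.**

Each task uses $\mathcal O(\log^2p)=\mathcal O(\log^2R)$ instructions on an absolute number of variables. All exponents are $\mathcal O(p)$, and all exact values are at most $4^{\mathcal O(p)}$ in absolute value. Within distance $1$ of its exact operands, each instruction is $4^{\mathcal O(p)}$-Lipschitz. Therefore a run at size $R^2\Lambda$ differs from the exact computation on the same inputs by at most
$$4^{-R^2\Lambda+\mathcal O(R\Lambda\log^2R)}\le4^{-5R\Lambda}.$$
This gives (A1) and the stated accuracy.

To list the instructions, we only need to choose $\vartheta$. This requires $\psi'(0)=-q/Q'(1)$ to $\mathcal O(\log R)$ digits. These are supplied by the geometrically convergent product $Q'(1)/q=\prod_{i\ge1}(f'(z_i)/4)$. ∎

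### 3.4. Proof of Theorem 3.2

A second use of (3.3) stores an arbitrary sparse timetable in one initial value.

**Proposition 3.4.** *There is a constant $L_0$ with the following property. Let $0=t_0<t_1<t_2<\cdots$ be a finite or infinite sequence of integers with gaps at least $L_0$, and call $t_1,t_2,\dots$ pulses. Then some orbit $g_{t+1}=f(g_t)$ satisfies*
$$
g_t=Q\big(4^{t-t_i}(1+\xi_i)\big),\qquad \xi_i=\mathcal O\big(4^{-(t_{i+1}-t_i)}\big), \tag{3.6}
$$
*where $t_i$ is the first pulse at or after $t$. For a last pulse, $\xi_i=0$, and $g_t=0$ when no pulse remains. Moreover, $g_t\ge3/4$ at pulses and $|g_t|\le1/2$ at all other times.*

**Proof.** If $L_0$ is large and $L\ge L_0$, the map $x\mapsto4^{-L}(1+\psi(x))$ sends $[-\eta,\eta]$ into itself and is $2^{-L}$-Lipschitz. Hence there are $a_i\in[-\eta,\eta]$ with
$$a_{i-1}=4^{-(t_i-t_{i-1})}\big(1+\psi(a_i)\big).$$
For a finite sequence, take the last $a_i$ to be $0$. For an infinite sequence, take the limit of the finite cases.

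Put $g_t=Q(4^ta_0)$, which is an orbit of $f$. By (3.3) and induction, $g_t=Q(4^{t-t_i}a_i)$ for $t>t_i$. This gives (3.6) with $\xi_i=\psi(a_i)$. The last assertion follows from $Q(1)=1$ and $\sup_{j\ge1}|Q(4^{-j})|<1/2$, after enlarging $L_0$. ∎

We call such an orbit a *clock*. It is $\mathcal O(4^{-j})$ when its next pulse is $j$ steps away. At a pulse followed by $L$ steps without one, it equals $1+\mathcal O(4^{-L})$.

**Proof of Theorem 3.2.** Constants in this proof may depend on $\rho$.

**Step 1: Define the dynamics.**

There are registers $X_1,\dots,X_{\rho+3}$, of which the first three are scratch registers. A variable with value $x$ and size $m$ is stored as $4^{-10m}x$. There are four further state variables $z,Y,Z,o$, and four clocks $g^z,g^c,g^r,g^o$.

A *transfer* is one of the assignments
$$X_i\leftarrow X_1,\qquad X_1\leftarrow X_i\qquad(i\ge2),$$
$$X_1\leftarrow X_2\pm X_3,\quad X_1\leftarrow z/q,\quad X_1\leftarrow g^c/q,\quad X_1\leftarrow Y,\quad X_1\leftarrow Z.$$
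Each transfer $\iota$ has its own clock $g^\iota$. We write $\ell_\iota$ for its right-hand side, and $\iota\to i$ if its target is $X_i$.

With input $u_t=(v,d)$, every clock follows $g^+=f(g)$, and
$$
\begin{aligned}
X_i^+&=K\Big(1-\sum_{\iota\to i}g^\iota,\ X_i\Big)+\sum_{\iota\to i}K(g^\iota,\ell_\iota),\\
z^+&=4K(1-g^z,z)+K(g^z,qX_2),\\
Y^+&=K(z,X_3)/(\kappa q),\\
Z^+&=K(v,X_3)+K(d,X_3/16),\\
o^+&=K(g^o,z)/(q\zeta).
\end{aligned}\tag{3.7}
$$
Here $\zeta=4^{-j_0}$ is a small constant, fixed before $m_0$. The request signal is $r=g^r$. All variables other than clocks start at $0$. By Proposition 3.4, it remains to choose the pulses.

**Step 2: Describe the elementary operations.**

After $L_0$ idle steps, each instruction is carried out in a bounded number of *slots*. A slot is a window of at most $12\overline m$ steps, followed by $100\overline m$ steps without pulses. In a window, each clock pulses at most once, and at most one transfer clock pulses.

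Put $\delta=4^{-100\overline m}$. Within a window, a clock is $1+\mathcal O(\delta)$ at its pulse, and it is $\mathcal O(\delta)$ if it has no pulse left in that window. Together with (3.1), this gives four facts.

*(a) Writing.* If $g^\iota$ pulses at time $t$, its target equals $\chi(\ell_\iota(t))+\mathcal O(\delta)$ at time $t+1$. This holds whatever the target contained, since $K(0,\cdot)\equiv0$.

*(b) Holding.* Suppose $X_i$ was written in an earlier slot and is not the target in the current one. From that writing to the end of the current window,
$$X_i^+=X_i+\mathcal O(X_i^2)+e_t,\qquad \sum_t|e_t|=\mathcal O(\delta).$$
Indeed, $e_t=\mathcal O(\sum_{\iota\to i}|g_t^\iota|)$. The next pulses of these clocks come at least $100\overline m$ steps after the window, so the sum is bounded by a geometric series.

*(c) Constants.* If $g^c$ pulses at time $t+10m$, then $g^c_t/q=4^{-10m}(1+\mathcal O(4^{-10m}))$ by (3.6).

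*(d) Launching.* Suppose $X_2$ is small and $g^z$ pulses at time $t$. Then $z_{t+1}=\chi(qX_2)+\mathcal O(\delta)$. This equals $Q(\widetilde X)$ for some $\widetilde X=X_2+\mathcal O(X_2^2+\delta)$. In the rest of the window, $z^+=f(z)+\mathcal O(\delta)$. As $f$ is $8$-Lipschitz, within the window we have
$$
z_{t+1+j}=Q(4^j\widetilde X)+\mathcal O(4^{-80\overline m}),\qquad 0\le j\le11\overline m. \tag{3.8}
$$

Launching has two immediate uses. Transferring $z/q$ at time $t+1+j$ *amplifies*: it gives
$$4^jX_2\big(1+\mathcal O(4^j|X_2|)\big)+\mathcal O(4^{-80\overline m})$$
whenever $4^jX_2$ is small. Transferring $Y$ at time $t+2$ *multiplies*: it gives
$$X_2X_3\big(1+\mathcal O(|X_2|+|X_3|)\big)+\mathcal O(\delta).$$

**Step 3: Execute arithmetic and resizing.**

Operands are moved through $X_1$ to $X_2$ and $X_3$, and results are moved out of $X_1$, each move in its own slot. The instructions are implemented as follows.

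- The constant $1$ is given by (c). Sums and differences are transfers.
- For $4^jyy'$, multiply the two registers and amplify by $4^{10m+j}$.
- To resize from $m'$ to $m$, multiply by the constant $4^{-10m}$ and amplify by $4^{10m'}$.
- For $S(y)$, put the constant $4^{-10m}$ in $X_3$, launch the operand at time $t$, and transfer $Y$ at time $t+2+10m$.

We check the errors by induction along the schedule. By (A1), every number that the instruction places in a register is $\mathcal O(4^{-9\underline m})$. By (A2), for large $m_0$, a variable of size $m$ is held for at most $4^m$ steps. Scratch values are held for $\mathcal O(\overline m)\le4^{\underline m}$ steps.

Consequently each writing, holding, multiplication, or amplification causes a relative error $\mathcal O(4^{-8\underline m})$ and an absolute error $\mathcal O(4^{-80\overline m})$. The absolute errors are negligible, since amplification and passage from registers to values magnify them by only $\mathcal O(4^{21\overline m})$. Thus the first three items compute their values within $\mathcal O(4^{-7\underline m})$.

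In the last item, $4^{10m}\widetilde X=y+\mathcal O(4^{-7m})$. By (3.1), (3.8), and the bound on $S'$, the transferred number is
$$4^{-10m}\big(S(y)+\mathcal O(4^{-6m})\big).$$
For large $m_0$, all these errors are below $4^{-\underline m}$, as a run requires.

**Step 4: Execute reads and outputs.**

For a read, put $4^{-10m}$ in $X_3$ and pulse $g^r$ at time $t$. The next symbol arrives at time $t+1$, so
$$Z_{t+2}=v\chi(X_3)+d\chi(X_3/16).$$
Transferring this number gives $v+d/16$ with the accuracy of Step 3. The assertion about $r_t$ follows from Proposition 3.4.

To output $y$, launch it at time $t$ and pulse $g^o$ at time $t^*=t+1+10m-j_0$. By (3.8),
$$o_{t^*+1}=y+\mathcal O(\zeta)+\mathcal O(4^{-m}/\zeta).$$
By (A3), this is within $1/3$ of the integer nearest to $y$ if $\zeta$ is small and $m_0$ is large.

At times strictly between $t$ and $t^*$, we have $|z|\le0.3q\zeta$ and $|g^o|\le1/2$. Hence $|o^+|\le0.3$ by (3.1). At every remaining time, any next pulse of $g^o$ is more than $10m_0-j_0$ steps away. So $|o^+|\le2|g^o|/(q\zeta)\le1/3$ for large $m_0$.

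**Step 5: Pass to the form (1.1).**

The vector $s_t$ of all state variables obeys a recursion
$$s_{t+1}=F\tanh(F's_t+F''u_t+b')+b''$$
with $\mathcal O(\rho)$ occurrences of tanh. Take these as the neurons, so that $s_t=Fh_t+b''$ for $t\ge1$. For each state variable, add a neuron with zero incoming weights, zero bias, and a large coefficient in that variable. These neurons vanish for $t\ge1$, and their initial values can be chosen in $(-1,1)$ so that the identity also holds at $t=0$. This is a network (1.1).

The weights are rational expressions in $\tanh1$ and $q$. The limits
$$q=\lim_{j\to\infty}4^jz_j,\qquad Q(y)=\lim_{j\to\infty}f^j(4^{-j}qy)$$
converge geometrically, the second uniformly on bounded sets. Thus $q$ and $Q$ are polynomial-time computable, and so is $\psi$, which is obtained by inverting a function with nonzero derivative. In Proposition 3.4, deleting all pulses after time $t$ changes $a_0$ by $\mathcal O(2^{-t})$. The earlier pulses are determined by the first $t$ instructions. This proves the last assertion. ∎

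## 4. Simulation with Streamed Input

Streamed letters arrive faster than the stacks of Section 3 can absorb them. We capture them in an ordinary positional code and unpack it afterwards, at a cost roughly quadratic in the input length.

**Theorem 4.1.** *Theorem 1.1 holds for streamed words of length $n$, with the time bound $C_M(n^2+T+1)^{1+\varepsilon}$.*

**Proof.**

**Step 1: Capture the input.**

Put $\beta=4^{-10}$, and add two state variables to (3.7):
$$
\begin{aligned}
U^+&=\chi(\beta U),\\
V^+&=K\big(v,\beta(U+V/256)\big)+K(d,\beta U/16)+K(1-v,\beta V).
\end{aligned}
$$
Take $V_0=0$ and a small rational $U_0>0$. By (3.1), the limit $U_\infty=\lim\beta^{-t}U_t$ exists, is at least $U_0/2$, and satisfies $U_t=U_\infty\beta^t(1+\mathcal O(U_0\beta^t))$. In particular, it is polynomial-time computable.

Put $x_t=V_t/(U_\infty\beta^t)$. As long as $|x_t|\le2$,
$$
x_{t+1}=\mathcal O(U_0\beta^t)+
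\begin{cases}
1+w_{t+1}/16+x_t/256,&t<n,\\
x_t,&t\ge n.
\end{cases}
$$
Define $e(\emptyset)=0$ and $e(w'd)=1+d/16+e(w')/256$, so that $0\le e<1.07$. Let $n'=\min\{n,t\}$. Since $256\beta<1$, summing the errors gives
$$
|x_t-e(w_1\cdots w_{n'})|=\mathcal O(U_0\,256^{-n'})\le256^{-n'}/100 \tag{4.1}
$$
for small $U_0$. By induction, this also justifies $|x_t|\le2$.

Add the transfer $X_1\leftarrow V/U_\infty$. Pulsed at time $t$, it writes the value $x_t$ at size $t$. The proof of Theorem 3.2 covers it as one more instruction, of cost $t$.

**Step 2: Unpack the input.**

Let phase $R$ begin at time $t=R^{k+4}$ with this instruction. Put $\nu=R^{k/2}$, and resize the result $x$ to size $10\nu$. Then repeat the following $\nu$ times:
$$
v\leftarrow\operatorname{round}(x),\qquad
d\leftarrow\operatorname{round}\big(16v(x-1)\big),\qquad
x\leftarrow v\big(256(x-1)-16d\big).
$$
By (4.1) and induction, $x$ is within $256^{-|w'|}/100+\mathcal O(4^{-6\nu})$ of $e(w')$, where $w'$ is the part not yet unpacked. Hence every rounding is applied within $1/8$ of the correct bit. The pairs $(v,d)$ list the captured letters in reverse order, followed by $(0,0)$ once the letters are exhausted.

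Since $t\ge\nu$, a pair with $v=0$ appears exactly when $n<\nu$, and in that case the entire word has been recovered. Modify $M'$ so that it takes these pairs, padded to length $N=R^k$ with $(1,1)$. It returns $0$ if no pair has $v=0$. Otherwise it restores the order of the letters and simulates $N-1$ steps of $M$. The phase continues as in Section 3.2, without an archive.

**Step 3: Count the steps.**

Loading and resizing take $\mathcal O(t)$ steps. The rest of the phase takes $\mathcal O(R^{k+3}\log^3R)$ steps, including $\mathcal O(\nu^2\log R)$ for unpacking. All sizes are at least $R$, so (A2) holds for large $R_0$.

For a sufficiently large integer constant $D$, the phase ends before time $(DR)^{k+4}$. We therefore use the phases $R=R_0,DR_0,D^2R_0,\dots$, with no pulses between them. Every nonzero output is correct, and the first phase with $R^k>n^2+T$ gives one. This happens by time $\mathcal O((n^2+T+1)^{1+4/k})$. ∎

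## 5. Conclusion

A recurrent network with $\mathcal O(1/\varepsilon)$ standard sigmoid neurons simulates $T$ steps of any Turing machine in $\mathcal O(T^{1+\varepsilon})$ steps. With streamed input, the same bound holds whenever $T\ge n^2$. Thus, with computable real parameters, the efficiency of piecewise linear networks survives a smooth sigmoid up to a factor $T^\varepsilon$. The proof rests on exponential-periodic bit extraction, carried out in a number system adapted to the network's own nonlinearity. We leave open whether the parameters can be made rational, whether $T^\varepsilon$ can be removed, and whether the term $n^2$ is needed for streamed input.
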